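\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\hF}{\widehat F}
\newcommand{\hf}{\widehat f}
\newcommand{\hV}{\widehat V}
\newcommand{\hU}{\widehat U}
\newcommand{\hLam}{\widehat\Lambda}
\newcommand{\hlam}{\widehat\lambda}
\newcommand{\hSig}{\widehat\Sigma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for Efficient Weighted Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components become more efficient when the data are weighted by an estimate of the inverse error covariance matrix, but it is hard to show that estimating so large a matrix leaves the limiting distributions unchanged. We give a short proof of the theorem of Bai and Liao (2013) to this effect. For i.i.d.\ observations, the required weighted convergence follows from operator norm convergence by averaging over dates. For dependent observations, one exact projection identity replaces the estimated residuals by the true errors. No earlier result on factor models or covariance estimation is assumed, and the four high-level conditions used in the original argument are removed. The printed statement needs three qualifications, and we show by example that it is false without each of them.
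\end{abstract}

\section{Introduction}

The large-sample theory of principal components (PC) goes back to Bai (2003). Choi (2012) showed that weighting by the inverse error covariance improves efficiency, and Fan et al.\ (2013) showed how to estimate that matrix when it is sparse. Bai and Liao (2013), henceforth BL, joined the two. Their main result on factor models, BL Theorem 4.1, states that the feasible weighted principal components (WPC) estimator has the same limiting distributions as if the covariance were known. This paper gives a simpler proof.

\subsection{The model and the problem}

The observations are
\[
Y_t=\Lambda f_t+u_t,\qquad t\le T,
\]
where $\Lambda=(\lambda_1,\dots,\lambda_N)'$ is a nonrandom $N\times r$ matrix, $r$ is fixed and known, and $\Sigma=Eu_tu_t'$. In matrix form, $Y=\Lambda F'+U$, with $Y$ and $U$ of size $N\times T$. Let $W_T$ estimate a weight matrix $W$, the efficient choice being $W=\Sigma^{-1}$. The central step is the \emph{weighted convergence}
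\begin{equation}\label{wc}
x_t:=N^{-1/2}\Lambda'(W_T-W)u_t=o_p(1).
\end{equation}
The direct bound $x_t=O_p(\sqrt N\|W_T-W\|)$ is too weak to give it.

\subsection{Contributions and related work}

The argument of BL has three layers: the convergence rates of Fan et al.\ (2013), an extension of the expansions of Bai (2003) to random weights, and a second analysis of the thresholded covariance. The last layer assumes that four multiple sums are negligible (BL Assumption 4.2), which BL verify under serial independence.

Here one lemma of norm bounds serves both the preliminary PC step and the weighted step. The residual covariance is then written down exactly rather than expanded. This single formula gives both the rate of Fan et al.\ (2013) and the reduction of (\ref{wc}) to a sum in the true errors. Two of the four sums in BL Assumption 4.2 never appear. The other two add up to the sum just mentioned, which we bound under mixing. For i.i.d.\ data even this reduction is unnecessary, since (\ref{wc}) follows by symmetry.

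We obtain all three conclusions of BL Theorem 4.1, for the same estimator and rotation, with serial dependence, approximate sparsity and $N/T\to\infty$ allowed. Three points in the printed hypotheses have to be made precise:
\begin{enumerate}
\item[(a)] The result for loadings needs $T=o(N^2)$, which BL state in their Theorem 3.1 but do not repeat.
\item[(b)] The result for common components needs the cross-sectional central limit theorem to hold jointly with $f_t$.
\item[(c)] Under serial dependence, the large entries of $\Sigma$ must clear the threshold by a sufficient constant factor. BL display this as an $O(\cdot)$ condition and illustrate it with an $o(\cdot)$ condition. The second is enough and the first is not.
\end{enumerate}
Section \ref{sex} gives a counterexample in each case. The panel regression results of BL are not treated.

Several ingredients come from earlier work. The closest simplification is Bai and Ng (2020), who treat unweighted PC by matrix norms and equivalent rotations. Our rotation $J$ and the regression form (\ref{id}) are weighted versions of theirs; they do not consider estimated weights. Fan and Liao (2022) also view estimated factors as cross-sectional averages, and Moon and Weidner (2015) work with the operator norm of the errors. The entrywise thresholding bound follows Bickel and Levina (2008) and Rothman et al.\ (2009). The split into small and large entries, and the reduction to a term linear in the covariance error, are due to BL. Cutting a mixed moment at its largest time gap is standard (e.g., Doukhan and Louhichi 1999), as is passing from an average to one term by exchangeability.

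Among later papers, Bai and Liao (2016, 2017) treat likelihood and panel analogues, and Li et al.\ (2018) quote the limit theorem from BL. We know of no other proof of it. The original proofs are in a supplement that we have not seen, so the comparison above rests on the main text of BL.

Section 2 explains the two ideas. Sections 3 and 4 state the results for a general weight and for the efficient weight. Section 5 gives the counterexamples and Section 6 concludes. The appendix contains every proof.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the operator norm, the Frobenius norm and the largest absolute row sum, and $A_{\cdot j}$ for the $j$th column. Limits are taken as $N,T\to\infty$, and $M$ is a generic constant. The notation $A\lesssim a$ means that $\|A\|\le Ma$ with probability approaching one (w.p.a.1). Finally,
\[
S=\frac{UU'}T,\qquad \Theta=(\theta_1,\dots,\theta_N)'=\frac{UF}T,\qquad
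\delta=\frac1{\sqrt N}+\frac1T,\qquad \omega=\sqrt{\frac{\log N}T}+\frac1{\sqrt N}.
\]

\section{Two Routes to Weighted Convergence}

The direct bound on $x_t$ allows $u_t$ to line up with $(W_T-W)\Lambda$. This cannot happen at many dates at once, because
\begin{equation}\label{ave}
\frac1T\sum_{t=1}^T\|x_t\|^2=\frac{\|\Lambda'(W_T-W)U\|_F^2}{NT}
\le\frac{\|\Lambda\|_F^2}N\,\|W_T-W\|^2\,\|S\|.
\end{equation}
We will see that $\|S\|=O_p(\sqrt N+N/T)$, and the rate condition of BL then makes the right side vanish. For i.i.d.\ data all the $x_t$ have the same distribution, so each is negligible.

Under serial dependence the dates are not interchangeable. We then use the following identity for the covariance $R$ of the PC residuals:
\begin{equation}\label{res}
R=(I-\Pi)(S-DD')(I-\Pi)'.
\end{equation}
Here $\Pi$ is an oblique projection onto the columns of $\Lambda$, and $D$ is an $N\times r$ matrix with rows of order $\omega$. The identity shows that, on a sparse set of entries, $R-S$ tends to zero in Frobenius norm. The Cauchy--Schwarz inequality then lets us replace $R$ by $S$ in (\ref{wc}).

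\section{Principal Components with a General Weight}

\subsection{The estimator}

Let $\hV$ be the diagonal matrix of the $r$ largest eigenvalues of $Y'W_TY/(NT)$, in decreasing order. Let the columns of $\hF/\sqrt T$ be corresponding orthonormal eigenvectors. Put
\[
\hLam=Y\hF/T,\qquad K=F'\hF/T,\qquad H=\hV^{-1}K'\Lambda'W_T\Lambda/N.
\]
The rows of $\hF$ and $\hLam$ are $\hf_t'$ and $\hlam_j'$, and $H$ is the rotation used by BL.

\subsection{Regularity conditions}

Constants do not depend on $N$ or $T$. For the index $j$ under study, neither does $\lambda_j$ nor the law of $\{(f_t,u_{jt})\}_t$.

\begin{assum}\label{a1}
(i) $\{(f_t,u_t)\}$ is strictly stationary, with $Eu_t=0$ and $Ef_tu_t'=0$. Its strong mixing coefficients satisfy $\alpha(\ell)\le\exp(-c_3\ell^{r_3})$ for some $c_3,r_3>0$.\\
(ii) The eigenvalues of $\Sigma$, $\Sigma_f=Ef_tf_t'$ and $\Lambda'\Lambda/N$ lie in $(c_2,c_1)$, where $c_2>0$, and $\max_i\|\lambda_i\|<c_1$.\\
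(iii) For some $b_1,r_1>0$, every coordinate $X$ of $f_t$ or $u_t$ satisfies $P(|X|>s)\le\exp(1-(s/b_1)^{r_1})$ for all $s>0$.
\end{assum}

\begin{assum}\label{a2}
$W$ is nonrandom and symmetric, its eigenvalues exceed a positive constant, and $\|W\|_1=O(1)$. Moreover:\\
(i) $E(u_s'Wu_t-Eu_s'Wu_t)^2\le MN$ for all $s,t$.\\
(ii) For each $j$ and $t$, the following sums over $s\le T$ are $O_p(\sqrt{NT})$:
\[
\sum_s\Lambda'Wu_sf_s',\qquad \sum_s\Lambda'W(u_su_{js}-Eu_su_{js}),\qquad \sum_sf_s(u_s'Wu_t-Eu_s'Wu_t).
\]
(iii) $\Lambda'W\Lambda/N\to\Sigma_\Lambda$, and $\Sigma_\Lambda\Sigma_f$ has distinct eigenvalues.
\end{assum}

\begin{assum}\label{a3}
Let $G=\Lambda'W\Sigma W\Lambda/N$ and $\zeta_t=(NG)^{-1/2}\Lambda'Wu_t$.\\
(i) $\zeta_t\to^d\cN(0,I_r)$.\\
(ii) This convergence holds jointly with $f_t$, and the two limits are independent.
\end{assum}

For $W=\Sigma^{-1}$, all of this except Assumption \ref{a3}(ii) is contained in BL Assumptions 3.2--3.5 and their standing bound on $\|W\|_1$. They write $\operatorname{cov}(f_t)$ for $\Sigma_f$, which presumes centered factors. Assumption \ref{a3}(ii) is point (b) above. It follows from part (i) when $f_t$ and $u_t$ are independent.

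The estimated weight is symmetric, and $\epsilon=\|W_T-W\|$ satisfies
\begin{equation}\label{rate}
\epsilon^2(\sqrt N+N/T)=\epsilon^2N\delta=o_p(1).
\end{equation}

\subsection{Expansions and limit laws}

Define $\rho=N^{-1}+T^{-1}+\epsilon T^{-1/2}$ and $\beta_j=\Lambda'W_T\Sigma_{\cdot j}/N$. Write
$\Sigma_\Lambda^{1/2}\Sigma_f\Sigma_\Lambda^{1/2}=\Gamma V\Gamma'$, with $\Gamma$ orthogonal and $V$ diagonal and decreasing, and let $Q=V^{1/2}\Gamma'\Sigma_\Lambda^{-1/2}$. The signs of the columns of $\hF$ are chosen so that $\Gamma'\Sigma_\Lambda^{1/2}K$ has a nonnegative diagonal.

\begin{prop}\label{pexp}
Under Assumptions \ref{a1}, \ref{a2} and (\ref{rate}), we have $\hV\to^pV$, $K'\to^pQ$, $H\to^pQ'^{-1}$, and
\begin{align}
\hlam_j-H'^{-1}\lambda_j&=H\theta_j+O_p(\rho+\|\beta_j\|),\label{el}\\
\hf_t-Hf_t&=N^{-1/2}\hV^{-1}K'(G^{1/2}\zeta_t+x_t)+O_p(\rho+\delta^{3/2}).\label{ef}
\end{align}
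\end{prop}

Let $\Phi_j=\sum_{\ell\in\mathbb Z}E(f_0f_\ell'u_{j0}u_{j\ell})$, $\Omega_j=\Sigma_f^{-1}\Phi_j\Sigma_f^{-1}$ and
\[
\sigma_{jt}^2=\lambda_j'\Sigma_\Lambda^{-1}G\Sigma_\Lambda^{-1}\lambda_j/N+f_t'\Omega_jf_t/T.
\]
Whenever we divide by $\sigma_{jt}$, it is understood to be positive almost surely.

\begin{thm}\label{tgen}
Suppose that Assumptions \ref{a1}, \ref{a2} and (\ref{rate}) hold.\\
(i) If $T=o(N^2)$ and $\sqrt T\beta_j=o_p(1)$, then
\[
\sqrt T(\hlam_j-H'^{-1}\lambda_j)\to^d\cN(0,Q'^{-1}\Phi_jQ^{-1}).
\]
(ii) If $N=o(T^2)$, $x_t=o_p(1)$ and Assumption \ref{a3}(i) holds, then
\[
\sqrt N(V^{-1}QGQ'V^{-1})^{-1/2}(\hf_t-Hf_t)\to^d\cN(0,I_r).
\]
(iii) Add Assumption \ref{a3}(ii) and $\sqrt N\beta_j=o_p(1)$ to the conditions of (ii). If $\lambda_j\ne0$, or if the conditions of (i) hold, then
$(\hlam_j'\hf_t-\lambda_j'f_t)/\sigma_{jt}\to^d\cN(0,1)$.
\end{thm}

\section{The Efficient Weight under Sparsity}

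From now on $W=\Sigma^{-1}$. Write $\Lambda'W=(\xi_1,\dots,\xi_N)$ and $e_t=Wu_t$.

\subsection{The thresholded covariance}

Let $R$ be $YY'/T$ with its $r$ leading spectral components removed. Set $\hSig_{ii}=R_{ii}$, and $\hSig_{ij}=s_{ij}(R_{ij})$ for $i\ne j$. The threshold is $\tau_{ij}=C\omega\sqrt{R_{ii}R_{jj}}$, where $C$ is a sufficiently large constant, as in Fan et al.\ (2013). The rule $s_{ij}=s_{ji}$ is any function such that, for constants $a>0$ and $b>1$,
\begin{equation}\label{rule}
\begin{gathered}
s_{ij}(z)=0\ \text{ if }|z|<\tau_{ij},\qquad |s_{ij}(z)-z|\le\tau_{ij}\ \text{ for all }z,\\
|s_{ij}(z)-z|\le a\tau_{ij}^2\ \text{ if }|z|>b\tau_{ij}.
\end{gathered}
\end{equation}
Take $W_T=\hSig^{-1}$, or $W_T=I$ if $\hSig$ is not positive definite. For some $q\in[0,1/2)$, let $m_N=\max_i\sum_j|\Sigma_{ij}|^q$, with $0^0=0$, and let $\eta=m_N\omega^{1-q}$.

\begin{assum}\label{a4}
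$\sqrt N\eta^2\to0$.
\end{assum}

This is the rate condition of BL. Since $m_N$ is bounded below, it implies $\sqrt N\omega^2\to0$ and $N=o(T^2)$. The next assumption is BL Assumption 4.1(ii), with the constant of point (c) written out.

\begin{assum}\label{a5}
The pairs $(i,j)$ split into two sets $\cS_L$ and $\cS_U$, with the diagonal in $\cS_U$, such that $|\cS_U|=O(N)$, $\sum_{\cS_L}|\Sigma_{ij}|=O(1)$ and, for a constant $c_L\ge1$,
\[
\max_{\cS_L}|\Sigma_{ij}|\le c_L\omega,\qquad \min_{\cS_U}|\Sigma_{ij}|\ge3bc_1C\omega.
\]
\end{assum}

The last inequality eventually holds for any $C$ if $\omega=o(\min_{\cS_U}|\Sigma_{ij}|)$.

\subsection{The effect of estimating the weight}

In the next two lemmas, Assumptions \ref{a1} and \ref{a2} hold and $N\le T^2$. The set $\cS$ is nonrandom and consists of $O(N)$ pairs, at most $d\ge1$ of them in any row or column.

\begin{lem}\label{lres}
(i) W.p.a.1, $\max_{i,j}|R_{ij}-\Sigma_{ij}|\le M_0\omega$, where $M_0$ depends only on $r$ and the constants in Assumption \ref{a1}.\\
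(ii) $\sum_{\cS}(R_{ij}-S_{ij})^2=O_p(d/\sqrt N+N\omega^4)$.
\end{lem}

\begin{lem}\label{lor}
$E\|N^{-1/2}\sum_{\cS}\xi_i(S_{ij}-\Sigma_{ij})e_{jt}\|^2=O(N/T^2+d/T)$.
\end{lem}

A reader who grants BL Assumption 4.2 can skip Lemma \ref{lor}: for $\cS=\cS_U$, parts (i) and (iii) of that assumption already make this sum $o_p(1)$.

\begin{prop}\label{pw}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold.\\
(i) $\epsilon=O_p(\eta)$, condition (\ref{rate}) holds, and $\beta_j=O_p(1/N)$.\\
(ii) If the pairs $(f_t,u_t)$ are i.i.d.\ over $t$, then $x_t=o_p(1)$ for each $t$.\\
(iii) If Assumption \ref{a5} holds, then $x_t=o_p(1)$ for each $t$.
\end{prop}

\subsection{The main theorem}

\begin{thm}[BL Theorem 4.1]\label{main}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a3}(i), \ref{a4} and \ref{a5} hold with $W=\Sigma^{-1}$. Then, for each $t$ and $j$,
\[
\sqrt N(\hf_t-Hf_t)\to^d\cN(0,V^{-1}).
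\]
If $T=o(N^2)$, then
\[
\sqrt T(\hlam_j-H'^{-1}\lambda_j)\to^d\cN(0,Q'^{-1}\Phi_jQ^{-1}).
\]
If Assumption \ref{a3}(ii) holds, and either $\lambda_j\neq0$ or $T=o(N^2)$, then with $\Xi=(\Lambda'\Sigma^{-1}\Lambda/N)^{-1}$,
\[
\frac{\hlam_j'\hf_t-\lambda_j'f_t}{(\lambda_j'\Xi\lambda_j/N+f_t'\Omega_jf_t/T)^{1/2}}\to^d\cN(0,1).
\]
\end{thm}

\begin{remark}
Assumption \ref{a5} and the last condition in (\ref{rule}) are used only in Proposition \ref{pw}(iii). Neither is needed for the loadings, and for i.i.d.\ data neither is needed at all. In that case the theorem also covers soft thresholding, which BL use in their simulations.
\end{remark}

\section{Why the Three Qualifications Are Needed}\label{sex}

Each example has $r=1$ and meets the printed hypotheses of BL Theorem 4.1. The last two are triangular arrays. The examples are verified in Appendix \ref{appex} and play no part in the proof of Theorem \ref{main}.

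\begin{exm}\label{x1}
Let $\lambda_i=1$, and let all $f_t$ and $u_{it}$ be independent standard normal. If $T$ grows fast enough with $N$, then $\sqrt T(\hlam_j-H^{-1}\lambda_j)\to^p-\infty$.
\end{exm}

\begin{exm}\label{x2}
Keep these $\lambda_i$ and $u_{it}$, and take $N=T$. Let $f_t=\varepsilon_t(N-1)^{-1/2}\sum_{i\ge2}u_{it}$, where the $\varepsilon_t$ are independent random signs. The standardized common component for $j=1$ is not asymptotically standard normal.
\end{exm}

\begin{exm}\label{x3}
Let $N\sim T^{3/2}$ be even and put $\nu=2C\omega$. Let the $a_{kt}$ be independent random signs. For the $k$th pair $(i,j)=(2k-1,2k)$, set $\lambda_i=0$, $\lambda_j=1$ and
\[
u_{it}=a_{kt},\qquad u_{jt}=a_{kt}(\nu+a_{k,t+1}-a_{k,t-1}).
\]
Let $f_t$ be an independent stationary Markov chain on $\{-1,1\}$ that switches with probability $p=10^{-4}$. Let $s_{ij}(z)$ be the soft thresholding rule when $|z|$ is at most the median of $\tau_{ij}$, $\nu+1/T$ and $2\tau_{ij}$, and let $s_{ij}(z)=z$ otherwise. Then (\ref{rule}) holds and every nonzero entry of $\Sigma$ is at least $2C\omega$. Yet $\sqrt N(\hf_1-Hf_1)$ is not bounded in probability.
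\end{exm}

\section{Conclusion}

For i.i.d.\ data, convergence of the estimated weight in operator norm at the rate (\ref{rate}) already gives weighted convergence. Under serial dependence, the identity (\ref{res}) reduces the problem to one second moment in the true errors. In both cases the limit theory of efficient WPC follows without high-level conditions on the covariance estimation error.

\appendix
\section{Probability Bounds}

We use three published facts about sequences that mix at the rate in Assumption \ref{a1}. Put $\gamma(\ell)=\exp(-c_3\ell^{r_3}/2)$.

\emph{Covariance inequality} (Hall and Heyde 1980, Corollary A.2). If $X$ depends on dates up to $s$, and $Z$ on dates from $s+\ell$ on, with $\ell\ge0$, then
\begin{equation}\label{cov}
|\operatorname{cov}(X,Z)|\le8\gamma(\ell)(EX^4)^{1/4}(EZ^4)^{1/4}.
\end{equation}

\emph{Central limit theorem} (Ibragimov 1962). If $X_t$ is stationary and centered with a finite fourth moment, then $T^{-1/2}\sum_{t\le T}X_t\to^d\cN(0,\sum_\ell EX_0X_\ell)$. By the Cram\'er--Wold device, $\sqrt T\theta_j\to^d\cN(0,\Phi_j)$.

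\emph{Bernstein inequality} (Merlev\`ede et al.\ 2011, Theorem 1 and Remark 1, in weakened form). Suppose also that $P(|X_t|>s)\le\exp(1-(s/b_0)^{r_0})$ for all $s>0$. There are $c,\kappa>0$, depending only on the tail and mixing constants, such that for $T\ge4$ and $x>b_0$,
\[
P\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le T\exp(-cx^\kappa)+2\exp(-cx^2/T).
\]

\begin{lem}\label{lp}
Under Assumptions \ref{a1} and \ref{a2}:\\
(i) $\|S\|=O_p(N\delta)$.\\
(ii) $\Theta$ and $S_{\cdot j}-\Sigma_{\cdot j}$ are $O_p(\sqrt{N/T})$, and $F'F/T=\Sigma_f+O_p(T^{-1/2})$.\\
(iii) $\Lambda'W_T\Theta$, $\Lambda'W_T(S_{\cdot j}-\Sigma_{\cdot j})$ and $\Theta'W_Tu_t$ are $O_p(N\rho)$.\\
(iv) If $N\le T^2$, then $\max_{i,j}|S_{ij}-\Sigma_{ij}|+\max_j\|\theta_j\|\lesssim\omega$.
\end{lem}

\begin{proof}
(i) By (\ref{cov}) and $\|W\|_1=O(1)$, we have $\max_t\sum_s|Eu_s'Wu_t|=O(N)$, so $\|EU'WU\|=O(N)$. Assumption \ref{a2}(i) gives $\|U'WU-EU'WU\|_F=O_p(T\sqrt N)$. Now use $\|S\|\le M\|U'WU\|/T$.

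(ii) By (\ref{cov}), each entry of $\Theta$, $S-\Sigma$ and $F'F/T-\Sigma_f$ has second moment at most $M/T$.

(iii) With $W$ in place of $W_T$, the three terms are $O_p(\sqrt{N/T}+N/T)$, by Assumption \ref{a2}(ii) and the first bound in the proof of (i). Changing $W$ to $W_T$ costs $O_p(N\epsilon/\sqrt T)$, by (ii).

(iv) The centered products $u_{it}u_{jt}-\Sigma_{ij}$ and $f_{kt}u_{jt}$ have tails of the required form. Take $x=M\sqrt{T\log N}$ with $M$ large, and apply a union bound.
\end{proof}

\section{Proofs for Section 3}

Define $B=W_T\hLam\hV^{-1}/N$, $J=B'\Lambda$ and $D=U\hF/T$. The eigenvector equation says that $\hF=Y'B$, and hence $B'\hLam=I$. Substituting $Y=\Lambda F'+U$ gives
\begin{equation}\label{id}
\hF=FJ'+U'B,\qquad \hLam=\Lambda K+D,\qquad D=\Theta J'+SB,\qquad JK=I-B'D.
\end{equation}
For any matrix $A$ with $N$ rows,
\begin{equation}\label{BA}
B'A=\hV^{-1}(K'\Lambda'W_TA+D'W_TA)/N.
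\end{equation}

\begin{lem}\label{lb}
Suppose that Assumption \ref{a1} and (\ref{rate}) hold, that $\|S\|=O_p(N\delta)$, and that $W$ is nonrandom with eigenvalues between two positive constants. Then $\hV,\hV^{-1},K,J,J^{-1}\lesssim1$ and $B\lesssim N^{-1/2}$. Moreover,
\[
\Lambda'W_TU=O_p(\sqrt{NT}),\qquad B'U=O_p(\sqrt T\delta),\qquad SB=O_p(\sqrt N\delta^{3/2}).
\]
\end{lem}

\begin{proof}
The $r$ nonzero singular values of $W_T^{1/2}\Lambda F'/\sqrt{NT}$ lie between two positive constants w.p.a.1, and $\|U\|^2/(NT)=O_p(\delta)$. Weyl's inequality therefore bounds $\hV$ and $\hV^{-1}$. Since $\|K\|\le\|F\|/\sqrt T$ and $\hLam'W_T\hLam=N\hV$, the bounds on $K$, $B$ and $J$ follow.

Next, $E\|\Lambda'WU\|_F^2=O(NT)$ and $\|\Lambda\|\epsilon\|U\|=o_p(\sqrt{NT})$, which bounds $\Lambda'W_TU$. Take $A=U$ in (\ref{BA}) and use $\|D\|\le\|U\|/\sqrt T$ to bound $B'U$. Then $\|SB\|\le\|U\|\|U'B\|/T$ bounds $SB$. Finally $\|B'D\|\le\|B'U\|/\sqrt T=O_p(\delta)$, so $J^{-1}=K(I-B'D)^{-1}\lesssim1$.
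\end{proof}

\begin{proof}[Proof of Proposition \ref{pexp}]
Note that $\delta^2\le2\rho$ and $(NT)^{-1/2}\le\rho$. From $D=\Theta J'+SB$ and Lemmas \ref{lp} and \ref{lb},
\[
\|D\|^2=O_p(N\rho),\qquad
\Lambda'W_TD=\Lambda'W_T\Theta J'+(\Lambda'W_TU)(U'B)/T=O_p(N\rho).
\]
Taking $A=\Lambda$ and $A=D$ in (\ref{BA}) gives $J=H+O_p(\rho)$ and $B'D=O_p(\rho)$. Hence $K=H^{-1}+O_p(\rho)$.

\emph{Loadings.} By (\ref{id}), $\hlam_j=K'\lambda_j+J\theta_j+B'S_{\cdot j}$. Lemma \ref{lp} gives $\|S_{\cdot j}\|^2=O_p(N\rho)$ and $\Lambda'W_TS_{\cdot j}=N\beta_j+O_p(N\rho)$. So $B'S_{\cdot j}=O_p(\rho+\|\beta_j\|)$ by (\ref{BA}), which proves (\ref{el}).

\emph{Factors.} By (\ref{id}), $\hf_t=Jf_t+B'u_t$. Also,
\[
D'W_Tu_t=J\Theta'W_Tu_t+(SB)'W_Tu_t=O_p(N\rho+N\delta^{3/2}).
\]
Taking $A=u_t$ in (\ref{BA}) proves (\ref{ef}).

\emph{Rotation.} From $\hF'\hF/T=I$ and (\ref{id}) we get $J(F'F/T)J'=I+O_p(\delta)$. Thus
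\begin{equation}\label{HH}
H'H=\Sigma_f^{-1}+O_p(N^{-1/2}+T^{-1/2}),
\end{equation}
and $KK'\to^p\Sigma_f$. Let $X=\Gamma'\Sigma_\Lambda^{1/2}K$. Then $XX'\to^pV$, while $X'X=\hV+o_p(1)$ because $\hLam'W_T\hLam=N\hV$. These two matrices have the same eigenvalues, so $\hV\to^pV$. Now $(XX')X=X(X'X)$ gives $VX-XV\to^p0$. Since $V$ has distinct diagonal entries, $X$ is asymptotically diagonal, and $X\to^pV^{1/2}$ by the sign convention. This gives the limits of $K$ and $H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tgen}]
It suffices to work along subsequences on which $G$ converges and $N/T$ converges in $[0,\infty]$. The limit of $G$ is positive definite. Part (i) follows from (\ref{el}), since $\sqrt T\rho=o_p(1)$. Part (ii) follows from (\ref{ef}), since $\sqrt N(\rho+\delta^{3/2})=o_p(1)$.

For (iii), multiply the two expansions and use (\ref{HH}) and $Q'V^{-1}Q=\Sigma_\Lambda^{-1}$:
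\begin{equation}\label{cc}
\hlam_j'\hf_t-\lambda_j'f_t=N^{-1/2}\lambda_j'\{\Sigma_\Lambda^{-1}G^{1/2}\zeta_t+o_p(1)\}+f_t'\Sigma_f^{-1}\theta_j+O_p(\rho+\|\beta_j\|).
\end{equation}
The remainders are $o_p(\sigma_{jt})$, because $1/\sigma_{jt}$ is $O(\sqrt N)$ if $\lambda_j\ne0$ and $O_p(\sqrt T)$ otherwise.

The vector $Z=\sqrt T\theta_j$ is asymptotically independent of $(f_t,\zeta_t)$. To see this, delete the dates within $L=\lceil T^{1/4}\rceil$ of $t$, which changes $Z$ by $o_p(1)$. Two applications of (\ref{cov}) then factor the joint characteristic function of the earlier part, of $(f_t,\zeta_t)$ and of the later part, up to $O(\gamma(L))$.

Write $\Phi_j=AA'$, with $A$ of full column rank. By (\ref{cov}), $\operatorname{var}(Z)=\Phi_j+O(1/T)$. Hence $Z=AZ_0+O_p(T^{-1/2})$, where $Z_0=(A'A)^{-1}A'Z\to^d\cN(0,I)$; the term $AZ_0$ is absent if $\Phi_j=0$. The statistic is therefore $v_{NT}(f_t)'(\zeta_t',Z_0')'+o_p(1)$, where
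\[
v_{NT}(f_t)'=\sigma_{jt}^{-1}\big(N^{-1/2}\lambda_j'\Sigma_\Lambda^{-1}G^{1/2},\ T^{-1/2}f_t'\Sigma_f^{-1}A\big)
\]
has unit length. The functions $v_{NT}$ converge pointwise to some $v$. Since the law of $f_t$ is fixed, Lusin's theorem lets us replace $v$ by a continuous function outside an event of arbitrarily small probability. The limit is thus the inner product of a unit vector with an independent standard normal vector, which is $\cN(0,1)$.
\end{proof}

\section{Proofs for Section 4}

\begin{proof}[Proof of Lemma \ref{lres}]
In this proof $\hF,B,J,D$ refer to unweighted PC. Lemma \ref{lb} applies with both weights equal to $I$, since Lemma \ref{lp}(i) bounds $\|S\|$.

By the singular value decomposition, $R=\hU\hU'/T$ with $\hU=Y(I-\hF\hF'/T)$. Let $\Pi=\Lambda J^{-1}B'$. Then $\Pi\Lambda=\Lambda$, and $\Pi\hU=0$ because $B'Y=\hF'$. Therefore
\[
\hU=(I-\Pi)\hU=(I-\Pi)U(I-\hF\hF'/T),
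\]
which proves (\ref{res}).

Let $z_j=\|B'S_{\cdot j}\|$ and $\bar z^2=N^{-1}\sum_jz_j^2$. By Lemma \ref{lp}(iv), uniformly in $j$,
\[
z_j\le\|B\|\big(\|\Sigma\|+\sqrt N\max_i|S_{ij}-\Sigma_{ij}|\big)\lesssim\omega.
\]
So the rows of $D=\Theta J'+SB$ are uniformly $\lesssim\omega$. The rows of $\Pi$ are $\lesssim N^{-1/2}$, so the rows of $(I-\Pi)D$ are also $\lesssim\omega$. Further, $(\Pi S)_{ij}\lesssim z_j$ and $(\Pi S\Pi')_{ij}\lesssim\|B\|\|SB\|\lesssim\bar z$. Thus (\ref{res}) gives, uniformly in $i$ and $j$,
\[
|R_{ij}-S_{ij}|\lesssim z_i+z_j+\bar z+\omega^2.
\]
With Lemma \ref{lp}(iv), this proves (i). For (ii), square and sum over $\cS$, and use
$\sum_jz_j^2\le r\|SB\|^2=O_p(N\delta^3)=O_p(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lor}]
Since $\|W\|_1=O(1)$, the $\xi_i$ are bounded and the $e_{jt}$ have bounded moments of every order. Fix a coordinate $k\le r$, and let $d_j$ count the pairs of $\cS$ in column $j$. Define $g_s\in\mathbb R^N$ by
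\[
g_{js}=\sum_{i:(i,j)\in\cS}\xi_{ik}(u_{is}u_{js}-\Sigma_{ij}).
\]
Each $g_{js}$ is centered, and each of its $L^p$ norms is $O(d_j)$. The $k$th coordinate of the sum in the lemma is $(T\sqrt N)^{-1}\sum_sg_s'e_t$.

For $t\le s\le v$, let $\mu_{sv}=E(g_s'e_t\,g_v'e_t)=\sum_{j,l}E(e_{jt}e_{lt}g_{js}g_{lv})$. Apply (\ref{cov}) across the larger of the gaps $s-t$ and $v-s$. The error is at most $MN^2\gamma(\max\{s-t,v-s\})$, as $\sum_jd_j=O(N)$. If the cut is between $s$ and $v$, the product of expectations is zero. If it is between $t$ and $s$, the product is $\sum_{j,l}W_{jl}Eg_{js}g_{lv}$, which is $O(Nd\,\gamma(v-s))$ by (\ref{cov}) again. Hence
\[
|\mu_{sv}|\le MN^2\gamma(\max\{s-t,v-s\})+MNd\,\gamma(v-s).
\]
Summing gives $E(\sum_{s\ge t}g_s'e_t)^2=O(N^2+NdT)$. The dates $s<t$ are handled in the same way with time reversed. Divide by $NT^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pw}]
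Let $\Delta=\hSig-\Sigma$. Take $C>2(M_0+c_L)/c_2$, with $c_L=1$ if Assumption \ref{a5} is not imposed. We work on the event of Lemma \ref{lres}(i), where eventually $c_2C\omega/2\le\tau_{ij}\le2c_1C\omega$.

(i) If $|\Sigma_{ij}|\le c_L\omega$, then $\hSig_{ij}=0$. In all cases $|\Delta_{ij}|\le\tau_{ij}+M_0\omega$. So
\[
|\Delta_{ij}|\le M\min\{|\Sigma_{ij}|,\omega\}\le M|\Sigma_{ij}|^q\omega^{1-q},
\]
and $\|\Delta\|\le\|\Delta\|_1\le M\eta$. A Neumann series gives $\|W_T\|_1\lesssim1$ and $\epsilon\lesssim\eta$. Since $N/T=o(\sqrt N)$, (\ref{rate}) follows. The matrix $W_T\Sigma=I-W_T\Delta$ has bounded absolute column sums, so $\beta_j\lesssim1/N$.

(ii) By (\ref{ave}), (\ref{rate}) and Lemma \ref{lp}(i), $T^{-1}\sum_s\|x_s\|^2=o_p(1)$. The weight $W_T$ is a function of $YY'$, which does not change when the dates are permuted. Hence the $x_s$ are identically distributed, and
\[
E\min\{\|x_t\|^2,1\}\le E\min\Big\{\frac1T\sum_s\|x_s\|^2,1\Big\}\to0.
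\]

(iii) We have $W_T-W=-W\Delta W+W\Delta W_T\Delta W$. The second term contributes $O_p(\sqrt N\eta^2)=o_p(1)$ to $x_t$. Since $\hSig_{ij}=0$ on $\cS_L$,
\begin{equation}\label{three}
\begin{split}
x_t={}&\frac1{\sqrt N}\sum_{\cS_L}\xi_i\Sigma_{ij}e_{jt}
-\frac1{\sqrt N}\sum_{\cS_U}\xi_i(S_{ij}-\Sigma_{ij})e_{jt}\\
&-\frac1{\sqrt N}\sum_{\cS_U}\xi_i(\hSig_{ij}-S_{ij})e_{jt}+o_p(1).
\end{split}
\end{equation}
The first term has expected norm $O(N^{-1/2})$.

On $\cS_U$ we have $|\Sigma_{ij}|\ge\omega$. So the largest number $d$ of its pairs in a row or column satisfies $d\le m_N\omega^{-q}=\eta/\omega\le\eta\sqrt N$. The second term is then $o_p(1)$ by Lemma \ref{lor}.

On $\cS_U$ we also have $|R_{ij}|\ge(3bc_1C-M_0)\omega>b\tau_{ij}$, so $|\hSig_{ij}-R_{ij}|\le M\omega^2$. Lemma \ref{lres}(ii) gives
\[
\sum_{\cS_U}(\hSig_{ij}-S_{ij})^2=O_p(\eta+N\omega^4)=o_p(1).
\]
Since $N^{-1}\sum_{\cS_U}\|\xi_i\|^2e_{jt}^2=O_p(1)$, the third term is $o_p(1)$ by the Cauchy--Schwarz inequality.
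\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{pw} supplies the conditions on $\epsilon$, $\beta_j$ and $x_t$ in Theorem \ref{tgen}. For $W=\Sigma^{-1}$ we have $G=\Xi^{-1}\to\Sigma_\Lambda$ and $Q\Sigma_\Lambda Q'=V$, which give the stated variances.
\end{proof}

\section{Verification of the Examples}\label{appex}

In each example the errors form independent blocks of size at most two, and each block is at most $2$-dependent in time. We take $q=0$ and let $\cS_U$ be the union of the diagonal blocks. The moment and central limit conditions of BL follow from independence across blocks and, in Example \ref{x2}, from the signs $\varepsilon_t$. Parts (i) and (iii) of BL Assumption 4.2 follow from Lemma \ref{lor}. The sums in parts (ii) and (iv) are $O_p(T^{-1/2})$, since each entry of $(S-\Sigma)\Lambda$ has second moment $O(N/T)$.

\paragraph{Example \ref{x1}.}
Fix a large $N$ and let $T\to\infty$. Then $R\to^pI-\Lambda\Lambda'/N$ and $\hSig\to^p(1-1/N)I$. With $h=1+1/N$, it follows that $\hlam_j\to^ph^{1/2}$, $K\to^ph^{-1/2}$ and $H\to^ph^{-3/2}$. So $\hlam_j-H^{-1}\lambda_j\to^p-h^{1/2}/N$. Now let $T=T(N)$ grow fast enough.

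\paragraph{Example \ref{x2}.}
Neither (\ref{cc}) nor the independence argument after it uses Assumption \ref{a3}(ii). The statistic therefore converges to $\zeta(1+\varepsilon Z)/\sqrt{1+\zeta^2}$, where $\zeta$ and $Z$ are standard normal, $\varepsilon$ is a random sign, and all three are independent. Its second moment is $2E\{\zeta^2/(1+\zeta^2)\}$, which is less than one by Jensen's inequality.

\paragraph{Example \ref{x3}.}
Write $\avg$ for the average over the pairs $(i,j)=(2k-1,2k)$. Within a pair, $\Sigma_{ii}=1$, $\Sigma_{jj}=2+\nu^2$ and $\Sigma_{ij}=\nu$. So $\tau_{ij}=(1+o_p(1))\nu/\sqrt2$ uniformly. For $C>2M_0$, Lemma \ref{lres}(i) shows that w.p.a.1, for all pairs,
\[
\hSig_{ij}=R_{ij}-\tau_{ij}I_k,\qquad I_k=1\{R_{ij}\le\nu+1/T\}.
\]
The sum defining $S_{ij}$ telescopes:
\[
T(S_{ij}-\nu)=X_k:=a_{k,T+1}+a_{kT}-a_{k1}-a_{k0}.
\]
Since $X_k$ is even, $I_k=1\{X_k\le0\}$ whenever $T|R_{ij}-S_{ij}|<1$.

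In the notation of the proof of Lemma \ref{lres}, $\bar z=O_p(T^{-9/8})$, $B'D=O_p(T^{-3/4})$ and $J^2\to^p1$. Hence (\ref{res}) gives
\[
\avg T|R_{ij}-S_{ij}|\le\avg T|\theta_i\theta_j|+o_p(1).
\]
We have $TE\theta_i^2=1$. Writing $u_{jt}=\nu a_{kt}+w_t-w_{t-1}$, with $w_t=a_{kt}a_{k,t+1}$, and summing by parts gives $TE\theta_j^2\to4p$. So $TE|\theta_i\theta_j|\le0.02+o(1)$. By Markov's inequality, for large $T$, with probability at least $3/4$ at most a tenth of the pairs have $I_k\ne1\{X_k\le0\}$.

The law of large numbers gives $\avg a_{k1}1\{X_k\le0\}\to^p\frac12(\frac78-\frac12)=\frac3{16}$. Therefore $\avg a_{k1}I_k\ge0.08$ with probability at least $3/4-o(1)$.

In (\ref{three}), everything is negligible as before except the terms $-\tau_{ij}I_k$. Since $\xi_i=-\nu/2$, $\xi_j=1/2$ and $e_{i1}=a_{k1}+O(\nu)$,
\[
x_1=\frac{\sqrt N\nu}{4\sqrt2}\{\avg a_{k1}I_k+o_p(1)\}+o_p(1).
\]
As $\sqrt N\nu\to\infty$, the claim follows from (\ref{ef}).

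\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

Bai, J. and Liao, Y. (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bai, J. and Liao, Y. (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. \emph{Journal of Econometrics} 191, 1--18.

Bai, J. and Liao, Y. (2017). Inferences in panel data with interactive effects using large covariance matrices. \emph{Journal of Econometrics} 200, 59--78.

Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bickel, P. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics} 36, 2577--2604.

Choi, I. (2012). Efficient estimation of factor models. \emph{Econometric Theory} 28, 274--308.

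Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. \emph{Stochastic Processes and their Applications} 84, 313--342.

Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117, 909--924.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B} 75, 603--680.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory of Probability and Its Applications} 7, 349--382.

Li, Q., Cheng, G., Fan, J. and Wang, Y. (2018). Embracing the blessing of dimensionality in factor models. \emph{Journal of the American Statistical Association} 113, 380--389.

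Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probability Theory and Related Fields} 151, 435--474. Numbering as in arXiv:0902.0582.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

Rothman, A., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{Journal of the American Statistical Association} 104, 177--186.

\endgroup
\end{document}
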